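# Global Convergence to Nash Equilibrium through Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the reinforcement learning process of Erev and Roth (1998), with positive payoffs and any positive initial propensities, converges almost surely to a Nash equilibrium in every $2\times2$ game and in every nondegenerate $2\times m$ game. More generally, it converges in nondegenerate two-player games of any size whose payoff matrices have rank at most two. In these nondegenerate games, the equilibria learned with positive probability are exactly those of index $+1$, mixed ones included.

A second theorem gives almost sure convergence to a strict equilibrium in two-player games with diminishing returns, unique best replies to pure actions, and either strategic complementarities or an ordinal potential.

The proofs exploit the players' different, endogenous speeds of learning. On a doubly logarithmic time scale, reinforcement becomes a payoff-weighted fictitious play.

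JEL: **C72, C73, D83.**

## 1 Introduction

The reinforcement model of Roth and Erev (1995) and Erev and Roth (1998) is a standard account of how experimental subjects learn. A player chooses each action with probability proportional to the total payoff it has earned, and needs to know nothing about the game or her opponent. Whether such players reach a Nash equilibrium has remained unknown even for $2\times2$ games. Take matching pennies and raise one payoff of one player, as in the experiments of Ochs (1995). The game has a unique equilibrium, but to our knowledge no existing theorem says that reinforcement finds it: the convergence result of Beggs (2005) requires payoffs to have a constant sum. For fictitious play, by comparison, convergence was established in $2\times2$ games by Miyasawa (1961) and in nondegenerate $2\times m$ games by Berger (2005).

Ianni (2007) studies the local version of the question. She puts the players on a common time scale and uses the exponential stability of strict equilibria under the replicator dynamics. Her conclusion is that experienced players who start near a strict equilibrium learn it with probability close to one. This leaves open what happens from other starting points, and what is lost by imposing a common time scale.

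The two issues are connected. With a common time scale, learning can cycle forever in $2\times2$ games (Posch (1997)). We show that with the players' own time scales it converges. Theorem 1 covers all $2\times2$ games, all nondegenerate $2\times m$ games, and all nondegenerate games whose payoff matrices have rank at most two. In the nondegenerate cases it also identifies the possible limits. Theorem 2 gives an acyclicity condition under which a strict equilibrium is learned with probability one.

The proof has two stages. The first uses a weighted form of fictitious play to show that each player eventually concentrates on at most two actions. The second treats the remaining $2\times2$ game, where a change of units converts the difficult case into a constant-sum game.

Section 2 sets out the model. Section 3 reviews earlier work and explains the two stages. Section 4 states the results and outlines their proof, and Section 5 concludes. Complete proofs are in the Appendix.

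## 2 The model

A row player with actions $k=1,\dots,m_1$ repeatedly meets a column player with actions $l=1,\dots,m_2$. Their payoff matrices $A$ and $B$ have entries in $[\underline\pi,\overline\pi]$, where $\underline\pi>0$.

At round $n=0,1,\dots$ the players have propensity vectors $a(n)$ and $b(n)$. Initial propensities are arbitrary positive numbers. Given the past $\mathcal F_n$, the players draw actions independently from

$$x(n)=a(n)/|a(n)|,\qquad y(n)=b(n)/|b(n)|,$$

where $|\cdot|$ is the $\ell^1$ norm. If $(k,l)$ is drawn, $A_{kl}$ is added to $a_k$ and $B_{kl}$ to $b_l$. Denote this increment of $(a,b)$ by $R(k,l)$.

The state $\xi(n)=(a(n),b(n))/n$ satisfies

$$\xi(n+1)-\xi(n)=\frac{f(\xi(n))+\varepsilon(n+1)}{n+1},\tag{1}$$

with bounded martingale differences $\varepsilon(n)$. Write $\xi=(p,q)$, $P=\sum p_k$, $Q=\sum q_l$, $x=p/P$ and $y=q/Q$. The mean dynamics $\dot\xi=f(\xi)$, in the time $t=\log n$, are

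$$\dot p_k=x_k(Ay)_k-p_k,\qquad \dot q_l=y_l(B^\top x)_l-q_l.\tag{2}$$

For the row player this is equivalent to

$$\dot x_k=\frac{x_k[(Ay)_k-x^\top Ay]}{P},\qquad \dot P=x^\top Ay-P,\tag{3}$$

and similarly for the column player. Each player thus follows a replicator equation at a speed inversely proportional to her average past payoff.

A game is *nondegenerate* if no mixed strategy with $j$ actions in its support has more than $j$ pure best replies. Almost every game of a given size is nondegenerate. Such a game has finitely many equilibria. At each of them the two supports have equal size and coincide with the sets of best replies, so pure equilibria are strict.

A $2\times2$ game is *cyclic* if its actions can be labelled so that

$$A_{11}>A_{21},\quad A_{22}>A_{12},\quad B_{12}>B_{11},\quad B_{21}>B_{22}.\tag{4}$$

It is a *coordination game* if this holds with the last two inequalities reversed. In every other $2\times2$ game some player has a weakly dominant action, where we allow complete indifference. We call an equilibrium of a larger game *cyclic* if its support is a cyclic $2\times2$ game.

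## 3 An overview

Laslier et al. (2001) show that strict equilibria are reached with positive probability. Hopkins (2002) adds the players' speeds to the state, as in (3). Hopkins and Posch (2005) rule out convergence to unstable rest points, including those on the boundary, and obtain convergence in rescaled partnership games. Beggs (2005) proves that iteratively dominated actions disappear. He also proves convergence in constant-sum games with a unique equilibrium, provided it is pure or the game is $2\times2$.

These global results rest on dominance, a potential, or a constant sum. A typical $2\times m$ game has none of them. Two observations take their place.

The first concerns the relation between reinforcement and fictitious play, which Ianni (2007) mentions as a direction for further work. Along a solution of (2), let

$$U(t)=\int_0^t\frac{x}{Q},\qquad V(t)=\int_0^t\frac{y}{P}.\tag{5}$$

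We shall see that the large-scale limits of $(U,V)$ are paths in the following sense.

**Definition.** A *path* of weighted fictitious play is a pair of continuous, nonnegative, coordinatewise nondecreasing functions $u(s)\in\mathbb R^{m_1}$ and $v(s)\in\mathbb R^{m_2}$, $s\ge0$, such that:

* **(W1)** $\max_k(Av(s))_k=s=\max_l(B^\top u(s))_l$;
* **(W2)** $u_k$ is constant on every interval where $(Av)_k<s$, and $v_l$ is constant on every interval where $(B^\top u)_l<s$.

Each player best replies to a record of her opponent's past play. While the best replies $k$ and $l$ are unique,

$$\dot u_k=1/B_{kl},\qquad \dot v_l=1/A_{kl}.\tag{6}$$

A player therefore revises her record more slowly when she earns more. Since she switches only to better replies, each switch slows her down, and this contracts volumes. For the ordinary replicator dynamics, the corresponding link between time averages and best replies is due to Hofbauer et al. (2009). Benaïm and Hirsch (1999) use area contraction to study stochastic fictitious play in $2\times2$ games.

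The second observation concerns cyclic games. It is well known that such a game becomes zero-sum after rescaling payoffs and adding terms that depend only on the opponent's action. Those terms alter $P$ and $Q$, however, so they do not preserve (3). We use a multiplicative equivalence instead. Under (4) there are positive numbers $\lambda_l,\mu_k$ such that

$$A_{kl}\lambda_l+B_{kl}\mu_k=1\qquad(k,l=1,2).\tag{7}$$

For example,

$$A=\begin{pmatrix}10&1\\1&2\end{pmatrix},\quad B=\begin{pmatrix}1&2\\2&1\end{pmatrix}\quad\text{give}\quad \lambda=\frac{(5,21)}{79},\quad\mu=\frac{(29,37)}{79}.$$

After measuring $p_k$ in units of $\mu_k$ and $q_l$ in units of $\lambda_l$, an entropy argument of the kind Beggs (2005) uses for constant-sum games becomes available. Rescaling coordinates is a familiar device for Lotka–Volterra equations (Hofbauer and Sigmund (1998)). The point here is that (7) always has a positive solution.

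## 4 The main results

**Theorem 1** *Suppose the game is nondegenerate and each of $A$ and $B$ has rank at most two.¹ In particular, it may be any nondegenerate $2\times m$ game. Then, for all initial propensities:*

*(i) $(x(n),y(n))$ converges almost surely to a Nash equilibrium;*

*(ii) an equilibrium is the limit with positive probability if and only if it is strict or cyclic, that is, if and only if its index is $+1$.²*

*In $2\times2$ games, (i) holds without nondegeneracy.*

The rank condition does not limit the number of actions. It holds whenever each player's payoff is affine in one numerical statistic of the opponent's action, as in $A_{kl}=c_k+d_kh_l$.

Mixed equilibria can be learned even when a strict one is available. Consider

$$A=\begin{pmatrix}2&1&2\\1&2&1\end{pmatrix},\qquad B=\begin{pmatrix}1&3&4\\4&3&1\end{pmatrix}.$$

From every initial condition, play converges either to the strict equilibrium $(1,3)$ or to the cyclic equilibrium $x=(\frac13,\frac23)$, $y=(\frac12,\frac12,0)$. Both outcomes have positive probability. Under regularized learning with noisy feedback, in contrast, only strict equilibria are stochastically asymptotically stable (Giannou et al. (2021)).

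Our second result gives conditions under which the limit is always strict. Call two actions of a player *adjacent* if they are both best replies to some mixed strategy. Call a game *thin* if:

* **(T1)** no mixed strategy has more than two pure best replies;
* **(T2)** adjacent actions earn different payoffs against every pure action.

Thin games are nondegenerate. An *adjacent improvement* is a change of pure profile in which one player moves to an adjacent action and gains.

**Theorem 2** *Suppose the game is thin and has no cycle of adjacent improvements. Then, for all initial propensities, $(x(n),y(n))$ converges almost surely to a strict Nash equilibrium. Every strict equilibrium is the limit with positive probability.*

**Remark 1** *Suppose that each payoff is strictly concave in the index of the player's own action, and that best replies to pure actions are unique. Theorem 2 applies if the game has an ordinal potential, or if the two pure best reply functions are both nondecreasing or both nonincreasing.*

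Krishna (1992) and Berger (2007) prove related results for fictitious play. Our argument for Theorem 2 adapts the improvement principle of Monderer and Sela (1997).

**Remark 2** *Theorem 1 does not extend to $3\times3$ games, or to rank three. In a nondegenerate version of the game of Shapley (1964), $(x(n),y(n))$ almost surely fails to converge.*

We close this Section with an outline of the proof. Lemma 1 shows that almost every realization solves (2) up to an exponentially small error in logarithmic coordinates. This keeps track of rarely used actions, which may later return. Lemma 2 identifies the large-scale limits as paths of weighted fictitious play.

Lemma 3 shows that if all nonstationary paths climb a finite ranking of their rest positions, then the realization settles on one set of best replies. Lemmas 4–6 construct the ranking. Under Theorem 2 it comes from the absence of improvement cycles. Under Theorem 1 the paths move in a plane, where area contraction prevents recurrence.

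At most two actions per player then survive. Lemma 7 proves convergence in the surviving game, and Lemma 8 decides which limits have positive probability.

## 5 Conclusions

Cumulative reinforcement provides a learning foundation for Nash equilibrium in every $2\times2$ game and in almost every $2\times m$ game with positive payoffs. No potential, constant sum or favourable starting point is needed. Cycles are damped because a player's speed of learning depends on what she has earned, and this dependence disappears when step sizes are normalized.

Two limitations should be noted. First, we do not settle degenerate $2\times m$ games with $m\ge3$. Three columns may then survive together, and (7) need not be solvable. Second, our results concern limits only. At a cyclic equilibrium the Jacobian of (2) has purely imaginary eigenvalues, so the exponential stability behind the error estimate of Ianni (2007) is absent, and we give no counterpart of that estimate.

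## Appendix

A *perturbed solution* is a locally Lipschitz function $(p(t),q(t))$, $t\ge0$, with positive coordinates, for which $P$ and $Q$ are bounded and bounded away from zero, and

$$\frac{d\log p_k}{dt}=\frac{(Ay)_k}{P}-1+O(e^{-\delta t}),\qquad \frac{d\log q_l}{dt}=\frac{(B^\top x)_l}{Q}-1+O(e^{-\delta t})\tag{8}$$

for some $\delta>0$ and almost every $t$. Lemmas 2–7 are deterministic, and in them $x=p/P$ and $y=q/Q$.

**Lemma 1** *Almost surely there is a perturbed solution such that, coordinatewise,*

$$a(n)=n\,p(\log n)(1+O(n^{-\delta})),\qquad b(n)=n\,q(\log n)(1+O(n^{-\delta})).$$

**Proof.** The total $|a(n)|$ lies between two positive constant multiples of $n+1$, and $a_k(n)\ge a_k(0)$. Hence, for some $\rho\in(0,1)$,

$$E\left[\frac1{a_k(n+1)}\,\Big|\,\mathcal F_n\right]\le\frac1{a_k(n)}\left(1-\frac{\underline\pi}{|a(n)|}\frac{a_k(n)}{a_k(n)+\underline\pi}\right)\le\frac1{a_k(n)}\left(1-\frac\rho{n+1}\right).$$

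It follows that $E[1/a_k(n)]=O(n^{-\rho})$.

Put $r_n=a_k(n+1)/a_k(n)-1\ge0$. Then

$$h_k(n):=E[r_n\mid\mathcal F_n]=\frac{(Ay(n))_k}{|a(n)|},\qquad E[r_n^2]\le E\left[\frac{\overline\pi^2}{|a(n)|a_k(n)}\right]=O(n^{-1-\rho}).$$

Take $\delta=\rho/3$. The martingale $\sum n^\delta(r_n-h_k(n))$ is bounded in $L^2$, and $\sum n^\delta r_n^2$ has finite mean. Since $0\le r-\log(1+r)\le r^2/2$ for $r\ge0$, the series $\sum n^\delta[\log(1+r_n)-h_k(n)]$ converges almost surely. Summation by parts gives a finite random $c_k$ with

$$\log a_k(n)=c_k+\sum_{j<n}h_k(j)+O(n^{-\delta}).$$

Define $\log p_k(t)=c_k-t+\int_0^{e^t}h_k(\lfloor s\rfloor)\,ds$. Define $q$ in the same way, using a common $\rho$ for all actions. The stated approximation follows. Differentiating and substituting that approximation yields (8). ∎

We record some properties of paths. If $s<s'$ and $l$ attains the maximum in (W1) at $s$, then

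$$s'\ge(B^\top u(s'))_l\ge s+\underline\pi\,|u(s')-u(s)|.$$

The same holds for $v$, so paths are uniformly Lipschitz. They start at zero, and (W1) and (W2) survive locally uniform limits. The set of paths is therefore compact. It is also invariant under the rescalings $(u,v)(Ts)/T$.

The *position* of a path at $s>0$ is $z(s)=(Av(s),B^\top u(s))/s$. Its *block* $K(s)=I(s)\times J(s)$ is the product of the two sets of maximizers in (W1), and depends only on the position. A path with constant position is *stationary*, and that position is a *rest position*. By compactness, if $z(s)$ converges as $s\to0$ or $s\to\infty$, the limit is a rest position.

**Lemma 2** *For a perturbed solution, define $U,V$ by (5). Then*

$$\log x_k=(AV)_k-t+O(1),\qquad \log y_l=(B^\top U)_l-t+O(1).\tag{9}$$

*Every sequence $T_j\to\infty$ has a subsequence along which $(U,V)(T_js)/T_j$ converges locally uniformly to a path. If $(x,y)$ converges, its limit is a Nash equilibrium, and $P,Q$ converge to the equilibrium payoffs.*

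**Proof.** Integrating (8) gives (9). Consequently $\max_k(AV)_k$ and $\max_l(B^\top U)_l$ both equal $t+O(1)$. As $U,V$ are Lipschitz, subsequential limits exist, and they satisfy (W1). If $(Av)_k<s$ on a compact interval, then $x_k(T_js)\to0$ uniformly there by (9). This and the corresponding fact for $y_l$ give (W2).

If $(x,y)\to(x^*,y^*)$, then $\dot P=x^\top Ay-P+o(1)$ gives $P\to P^*=x^{*\top}Ay^*$. Thus $V/t\to y^*/P^*$, and so $\max_k(Ay^*)_k=P^*$. The same reasoning applies to the column player. ∎

Call the game *gradient-like* if there are finitely many rest positions and they can be ranked with the following property. The position of every nonstationary path has limits $z_-$ as $s\to0$ and $z_+$ as $s\to\infty$, and $z_+$ ranks strictly above $z_-$.

**Lemma 3** *In a gradient-like game, $Z(t)=(AV(t),B^\top U(t))/t$ converges to a rest position for every perturbed solution.*

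**Proof.** Let $\Omega$ be the set of limit points of $Z$. Every limit path from Lemma 2 has all its positions in the closed set $\Omega$. Hence $\Omega$ contains a rest position. Let $e$ be one of highest rank in $\Omega$.

Suppose $Z$ does not converge to $e$. Choose a closed ball around $e$ that contains no other rest position and that $Z$ leaves at arbitrarily late times. Take $t_j\to\infty$ with $Z(t_j)\to e$, and let $T_j$ be the next time at which $Z$ reaches the boundary of the ball. Along a subsequence, $t_j/T_j\to s_0$ and the rescalings by $T_j$ converge to a path with $z(1)\ne e$.

If $s_0=0$, the path stays in the ball for $s\le1$, so $z_-=e$. If $s_0>0$, then $z(s_0)=e$ and $s_0<1$. In that case replace the path on $[0,s_0]$ by a stationary path at $e$, retaining its later increments. The result is a path with the same positions after $s_0$.

In both cases we obtain a nonstationary path with $z_-=e$ and $z_+\in\Omega$. This contradicts the choice of $e$. ∎

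A profile in a block is a *source* if every player with two actions in the block gains by switching between them. It is a *sink* if every such player loses.

**Lemma 4** *For a path in a thin game:*

*(a) If the block is constant on an interval, it is a single profile or a $2\times2$ game without a dominant action. The path is affine there, with slope determined by the block. In particular, there are finitely many rest positions.*

*(b) If $K(s_0)$ has two elements, or is a $2\times2$ game with a dominant action, then the block is its source just before $s_0$ and its sink just after.*

*(c) If $K(s_0)$ is a coordination game, then near $s_0$ the block is either $K(s_0)$ or a single profile. That profile is a source before $s_0$ and a sink after.*

**Proof.** (a) Increments over a time $\Delta s$ are supported on the block. They satisfy $(A\Delta v)_k=\Delta s=(B^\top\Delta u)_l$ for $k\in I$ and $l\in J$. If $I=\{1,2\}$, then $\sum_{l\in J}(A_{1l}-A_{2l})\Delta v_l=0$. By (T2), $J$ has two elements and the two coefficients have opposite signs. This fixes the direction of $\Delta v$, and $\Delta s$ fixes its size. The argument for $\Delta u$ is symmetric. For a single profile, use (6).

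For (b) and (c), work in a neighbourhood of $s_0$ on which $K(s)\subseteq K(s_0)$. Only coordinates belonging to $K(s_0)$ move there, and $|u|,|v|$ strictly increase. For players with two actions in the block, label these $1,2$ and put

$$\zeta=(Av)_1-(Av)_2,\qquad \eta=(B^\top u)_1-(B^\top u)_2.\tag{10}$$

These differences vanish at $s_0$.

(b) We may assume that $I(s_0)=\{1,2\}$ and that row 1 is better against every column in $J(s_0)$. Then $\zeta$ strictly increases, so the row is 2 before $s_0$ and 1 after. If there are two columns, $\eta$ is strictly monotone on each side of $s_0$, because only one coordinate of $u$ moves. The column is therefore the worse reply to row 2 before $s_0$, and the better reply to row 1 after.

(c) Label the sinks $(1,1)$ and $(2,2)$. Where $\zeta\eta>0$, the block is a sink and both $|\zeta|$ and $|\eta|$ increase. This cannot occur before $s_0$. Where $\zeta\eta<0$, the block is a source and both decrease. This cannot occur after $s_0$. If exactly one difference vanished at some time, (b) would make $\zeta\eta$ change sign there, which is impossible on either side of $s_0$. ∎

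**Lemma 5** *A thin game with no cycle of adjacent improvements is gradient-like.*

**Proof.** Assign distinct numbers to the pure profiles so that adjacent improvements increase the number. Let $\psi(K)$ be the median of the numbers in a block $K$, averaging the middle two when necessary. In a block with more than one element, sources lie strictly below the median and sinks strictly above it.

No block is cyclic. By Lemma 4, for $s$ near any $s_0$ we have $\psi(K(s))\le\psi(K(s_0))$ if $s<s_0$, and the reverse inequality if $s>s_0$. Equality holds only if the blocks agree. Thus $\psi(K(s))$ is nondecreasing, and the block is constant on any open interval on which $\psi(K(s))$ is constant.

Since $\psi$ takes finitely many values, the block is constant near $0$ and near $\infty$. The path is affine on these two intervals, so $z_-$ and $z_+$ exist. The block of each limit contains the corresponding constant block, and in fact equals it. For a $2\times2$ block this follows from (T1). For a single profile it follows from the uniqueness of best replies to pure actions.

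Rank rest positions by $\psi$ of their blocks. If $z_-$ and $z_+$ have equal rank, the block never changes, and the path is linear and hence stationary. ∎

**Lemma 6** *A nondegenerate game whose payoff matrices have rank at most two is thin and gradient-like.*

**Proof.** *Step 1: the game is thin.* Suppose $B$ has rank two. The vectors $w=B^\top u$, $u\ge0$, fill a planar sector spanned by two rows of $B$. Every mixed strategy therefore has the same best replies as a mixture of those two rows. Nondegeneracy gives (T1) for the column player.

Let $\Gamma$ be the polygonal arc in this sector on which $\max_lw_l=1$. Adjacent columns $l,l'$ cannot be identical. Otherwise the part of $\Gamma$ where they are maximal would end either at an endpoint of $\Gamma$, giving two best replies to a pure action, or at a point with a third best reply. Thus $w_l-w_{l'}$ vanishes on just one half-line of the sector, and both columns are best replies there. No row of $B$ lies on that half-line, which proves (T2). Each edge of $\Gamma$ has its own best reply, and ties occur only at the corners between edges.

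The same argument applies to $A$. A player whose matrix has rank one has a single best reply to everything, and no adjacent actions. The game is then thin with no cycle of adjacent improvements, and Lemma 5 applies. Assume from now on that both ranks are two.

*Step 2: a planar field that contracts area.* Fix an area form $\wedge$ on the plane of $\Gamma$, and parametrize $\Gamma$ by $d\theta=w\wedge dw$. This parameter is affine on each edge. Let $B_k$ denote row $k$ of $B$, and put $\tau=\log s$. While the block is $(k,l)$, equation (6) gives, for $w=B^\top u/s$,

$$\frac{dw}{d\tau}=\frac{B_k}{B_{kl}}-w,\qquad \frac{d\theta}{d\tau}=\frac{w\wedge B_k}{B_{kl}}=\theta_{kl}-\theta.\tag{11}$$

Here $\theta_{kl}$ is a constant, because $B_k/B_{kl}$ lies on the line containing edge $l$. Parametrize $Av/s$ by $\phi$ in the same way.

Positions are now points $\gamma=(\theta,\phi)$ of a rectangle, which a grid divides into cells indexed by $(k,l)$. Extend the outer cells to cover the plane. In each open cell, positions follow a field of the form $F(\gamma)=\gamma_{kl}-\gamma$. They move along straight lines, and $\operatorname{div}F=-2$.

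Consider the grid line between columns $l$ and $l'$, within row $k$. The numerator $w\wedge B_k$ in (11) is continuous and nonzero there. Motion is from $l$ to $l'$ exactly when $B_{kl'}>B_{kl}$, so the normal speed falls on crossing. In either direction of motion, this means that the first component of $F$ jumps downward as $\theta$ increases. The same holds for the second component and $\phi$.

Hence $\operatorname{div}F\le-2$ in the sense of distributions. Mollifying $F$ and applying Green's theorem gives

$$\text{outward flux of }F\ \le\ -2\times\text{enclosed area}\tag{12}$$

for every simple closed polygon that meets the grid lines in finitely many points.

In particular, *no closed polygonal curve follows $F$*. Such a curve cannot retrace a segment backward, so it would contain a simple closed polygon with zero flux.

*Step 3: limits of arcs.* Call a point *singular* if it is a zero of $F$ in an open cell, or a grid vertex whose block has no dominant action. There are finitely many singular points, and by Lemma 4(a) they include all rest positions. An *arc* is the restriction of a path's position $\gamma(\tau)$ to a maximal open interval on which it is nonsingular. By Lemma 4(b), compact pieces of an arc are polygonal curves following $F$. By Step 2, an arc does not intersect itself.

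We claim that each end of an arc converges to a singular point. This is clear at a finite end. At an infinite end, suppose it fails. The limit set is connected, so it contains a nonsingular point. By compactness, some path passes through that point and has all its positions in the limit set. Lemma 4(b) then provides a nonsingular limit point $\gamma_0$ in an open cell.

Take a short transversal segment $\Sigma$ centred at $\gamma_0$, with a flow box inside the cell. The arc crosses $\Sigma$ infinitely often, always in the same direction. As in the Poincaré–Bendixson theorem, the Jordan curve theorem makes successive crossings monotone along $\Sigma$. They therefore converge to $\gamma_0$.

Close the piece of arc between two successive crossings by the segment of $\Sigma$ joining them. The flux through the resulting polygon tends to zero with the length of that segment. But the polygon cuts the flow box into two parts and encloses one of them. Both parts have area bounded away from zero, since the crossings approach the centre of $\Sigma$. This contradicts (12) and proves the claim.

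*Step 4: the ranking.* No arc starts at a zero in an open cell, since that zero attracts within the cell.

Nor does an arc start at a cyclic vertex. In the four surrounding cells, the differences $(\zeta,\eta)$ of (10) circle the origin, with a constant velocity in each quadrant given by (6). With the labelling (4), one full turn multiplies their size by

$$\frac{B_{11}}{A_{11}}\cdot\frac{A_{12}}{B_{12}}\cdot\frac{B_{22}}{A_{22}}\cdot\frac{A_{21}}{B_{21}}<1;$$

the payoff differences cancel in the product of the four ratios of speeds. Backward in time, every full turn thus increases their size, and within any one quadrant one of $|\zeta|,|\eta|$ increases. So $(\zeta,\eta)$ cannot tend to zero backward along an arc.

A directed cycle of arcs could therefore involve only coordination vertices. While it stays near such a vertex, an arc changes cell at most once, from a source to a sink, by Lemma 4(b). The cycle would thus be a closed polygonal curve following $F$, which is impossible.

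We can consequently rank the singular points so that every arc ends at a higher rank than it starts. The durations of arcs are bounded below, because $\gamma$ is Lipschitz in $\tau$, and between arcs $\gamma$ is constant. A path therefore has finitely many arcs, and at least one if it is nonstationary. The game is gradient-like. ∎

**Lemma 7** *In every $2\times2$ game, $(x,y)$ converges along every perturbed solution.*

**Proof.** *Weak dominance.* Suppose $d_l=A_{1l}-A_{2l}\ge0$ for both $l$. Up to errors $O(e^{-\delta t})$,

$$\frac{d}{dt}\log\frac{x_1}{x_2}=\frac{d\cdot y}{P},\qquad \frac{d}{dt}\log\frac{y_1}{y_2}=\frac{g(x)}{Q},$$

where $g$ is affine. The first equation shows that $x$ converges to some $\bar x$. If $g(\bar x)\ne0$, or if $g$ does not change sign on the simplex, the second shows that $y$ converges.

Otherwise $\bar x$ is interior and $g(\bar x)=0$, so $\int_0^\infty d\cdot y<\infty$. If $d\ne0$, some $y_l$ is integrable and Lipschitz, and hence tends to zero. If $d=0$, then $x-\bar x=O(e^{-\delta t})$ and $g(x)$ is integrable. In both cases $y$ converges.

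In the remaining cases there is a unique interior equilibrium $(x^*,y^*)$. With $X=x_1-x_1^*$ and $Y=y_1-y_1^*$,

$$\dot X=\alpha\frac{x_1x_2}{P}Y+O(e^{-\delta t}),\qquad \dot Y=\beta\frac{y_1y_2}{Q}X+O(e^{-\delta t}).\tag{13}$$

Here $\alpha>0$, while $\beta>0$ in a coordination game and $\beta<0$ in a cyclic game.

*Coordination.* Differentiating the bounded function $XY$ shows that $x_1x_2Y^2+y_1y_2X^2$ is integrable. Being Lipschitz, it tends to zero. Its zeros are the four pure profiles and $(x^*,y^*)$, so $(x,y)$ converges.

*Cyclic games.* We first solve (7). Eliminating $\mu$ gives

$$\begin{pmatrix}A_{11}B_{12}&-A_{12}B_{11}\\-A_{21}B_{22}&A_{22}B_{21}\end{pmatrix}\lambda=\begin{pmatrix}B_{12}-B_{11}\\B_{21}-B_{22}\end{pmatrix}.$$

By (4), the determinant and the right side are positive. The inverse matrix has positive entries, so (7) has a unique solution, and $\lambda>0$. Eliminating $\lambda$ instead gives

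$$\begin{pmatrix}A_{22}B_{12}&-A_{12}B_{22}\\-A_{21}B_{11}&A_{11}B_{21}\end{pmatrix}\mu=\begin{pmatrix}A_{22}-A_{12}\\A_{11}-A_{21}\end{pmatrix},$$

so $\mu>0$ for the same reason.

Put $C_{kl}=A_{kl}\lambda_l=1-B_{kl}\mu_k$. The constant-sum game $C$ has the interior equilibrium $\hat x_k\propto x_k^*/\mu_k$, $\hat y_l\propto y_l^*/\lambda_l$. If $\nu\in(0,1)$ is its value, all coordinates of $C\hat y$ and $C^\top\hat x$ equal $\nu$.

Let $\tilde p_k=p_k/\mu_k$ and $\tilde q_l=q_l/\lambda_l$, with sums $\tilde P$ and $\tilde Q$. Up to errors $O(e^{-\delta t})$, equation (8) becomes

$$\frac{d\log\tilde p_k}{dt}=\frac{(C\tilde q)_k}{PQ}-1,\qquad \frac{d\log\tilde q_l}{dt}=\frac{\tilde P-(C^\top\tilde p)_l}{PQ}-1.$$

Let $H\ge0$ be the relative entropy of $(\nu\hat x,(1-\nu)\hat y)$ with respect to $(\tilde p,\tilde q)/(\tilde P+\tilde Q)$:

$$H=\text{const}+\log(\tilde P+\tilde Q)-\nu\sum_k\hat x_k\log\tilde p_k-(1-\nu)\sum_l\hat y_l\log\tilde q_l.$$

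Set $G=\nu\tilde Q-(1-\nu)\tilde P$. Up to errors of the same order,

$$\dot H=\frac1{PQ}\left[\frac{\tilde P\tilde Q}{\tilde P+\tilde Q}-\nu^2\tilde Q-(1-\nu)^2\tilde P\right]=-\frac{G^2}{PQ(\tilde P+\tilde Q)},\tag{14}$$

$$\dot G+G=\sum_{k,l}\frac{\nu-C_{kl}}{\mu_k\lambda_l}x_ky_l=\kappa XY.\tag{15}$$

The last equality holds with a constant $\kappa\ne0$, because the bilinear form is nonzero and vanishes whenever $x=x^*$ or $y=y^*$.

By (14), $H$ converges to a finite limit, so the solution stays in a compact subset of the positive orthant. Through each of its limit points passes a limit of its time translates. This is an exact solution of (2) along which $H$ is constant. By (14) and (15), $G\equiv0$ and $XY\equiv0$ along it.

If $X\ne0$ at some time, then $Y$ vanishes on an interval around that time, while (13) gives $\dot Y\ne0$. Hence $X\equiv0$, and likewise $Y\equiv0$. Therefore $(x,y)\to(x^*,y^*)$. ∎

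The last lemma uses two known results, stated here for recursion (1) and a rest point $\xi^*$. The noise in (1) is bounded. The process stays in a compact, forward invariant set $\{(p,q)\ge0:\underline\pi\le P,Q\le c\}$, near which $f$ is smooth.

* **(F1)** (Raimond and Tarrès (2023), Theorem 2.2.4.) Let $\Pi$ be the spectral projection associated with the eigenvalues of $Df(\xi^*)$ that have positive real part. If $\liminf_nE[|\Pi\varepsilon(n+1)|^2\mid\mathcal F_n]>0$ on the event $\xi(n)\to\xi^*$, then that event has probability zero.
* **(F2)** (Benaïm (1999), Theorem 7.3.) If $\xi^*$ is asymptotically stable, and each of its neighbourhoods is visited with positive probability at arbitrarily late rounds, then $\xi(n)\to\xi^*$ with positive probability.

An equilibrium $(x^*,y^*)$ with payoffs $P^*,Q^*$ corresponds to the rest point $\xi^*=(P^*x^*,Q^*y^*)$. By Lemmas 1 and 2, convergence to one is almost surely equivalent to convergence to the other. Let $L$ be the subspace of coordinates in the support of the equilibrium, which is invariant under (2). Part (a) below is a case of the nonconvergence result of Hopkins and Posch (2005), and we include a short derivation.

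**Lemma 8** *(a) If $Df(\xi^*)$ restricted to $L$ has an eigenvalue with positive real part, the equilibrium is the limit with probability zero.*

*(b) In a nondegenerate game, every strict or cyclic equilibrium is the limit with positive probability.*

**Proof.** (a) On the event of convergence, the conditional law of the action profile tends to $x^*\otimes y^*$. So (F1) applies unless $\Pi R(k,l)$ is constant on the support.

Suppose it is. The expected increment at $\xi$ is $f(\xi)+\xi$, so $\Pi(f(\xi)+\xi)$ is constant on $L$ near $\xi^*$. Differentiate along an eigenvector $e$, possibly complex, of the restriction to $L$, whose eigenvalue $\chi$ has positive real part. This gives $(1+\chi)e=0$, a contradiction.

(b) Choose a sequence of profiles whose empirical distribution tends to $x^*\otimes y^*$. Along it $\xi(n)\to\xi^*$, and every finite initial segment has positive probability. By (F2) it remains to prove asymptotic stability.

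Unused actions are strictly inferior. Consider a solution of (2) starting within $\epsilon$ of $\xi^*$. As long as it remains in a fixed small neighbourhood of $\xi^*$, its unused coordinates are at most $\epsilon e^{-\delta t}$, for a fixed $\delta>0$. For a strict equilibrium, this and (3) prove asymptotic stability.

For a cyclic equilibrium, the used coordinates satisfy (8) for the $2\times2$ subgame, with errors $O(\epsilon e^{-\delta t})$. At $\xi^*$ we have $G=0$ by (15), and hence $H=0$. Thus (14) gives $H=O(\epsilon)$ until the solution leaves the neighbourhood. By Pinsker's inequality and (3), the solution stays within $O(\sqrt\epsilon)$ of $\xi^*$. For small $\epsilon$ it therefore never leaves. It converges to $\xi^*$ by the cyclic case of Lemma 7 and (3). ∎

**Proof of Theorems 1 and 2**

Take the perturbed solution given by Lemma 1. For an arbitrary $2\times2$ game, Lemmas 7 and 2 prove convergence to a Nash equilibrium.

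Under the other hypotheses, Lemma 5 or Lemma 6 shows that the game is thin and gradient-like. By Lemma 3, $Z(t)$ converges to a rest position. By Lemma 4(a), its block is a single profile or a $2\times2$ game. By (9), the probabilities of all actions outside this block decay exponentially in $t$.

If the block is a single profile, $(x,y)$ converges. Otherwise the coordinates in the block form a perturbed solution of the $2\times2$ subgame, possibly with a smaller $\delta$, and Lemma 7 gives convergence. By Lemma 2 the limit is a Nash equilibrium of the whole game.

Every equilibrium of a thin game is strict, cyclic, or supported on a coordination game. Lemma 8(b) applies to the first two kinds. For the third, the Jacobian on $L$ is block triangular in the coordinates $(X,Y,P,Q)$. By (13) it has the positive eigenvalue

$$\left(\frac{\alpha\beta\,x_1^*x_2^*y_1^*y_2^*}{P^*Q^*}\right)^{1/2},$$

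so Lemma 8(a) applies. This proves Theorem 1. Under the hypotheses of Theorem 2 there is no cyclic equilibrium, since its support would carry a cycle of adjacent improvements. Theorem 2 follows. ∎

**Proof of Remark 1**

Strict concavity is preserved by mixing over the opponent's actions. There are therefore at most two best replies, and if there are two they are consecutive. Consecutive actions with equal payoffs against a pure action would both be best replies to it. So the game is thin. An ordinal potential excludes all improvement cycles.

For monotone best replies, we may reverse one player's order and assume that the row player's best reply $g(l)$ and the column player's best reply $h(k)$ are nondecreasing. An adjacent improvement moves $k$ one step toward $g(l)$, or $l$ one step toward $h(k)$.

The set $\{k\le g(l),\ l\le h(k)\}$ cannot be left, and within it $k+l$ strictly increases. The set with both inequalities reversed cannot be left either, and within it $k+l$ strictly decreases. A cycle would therefore lie in

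$$\{k<g(l),\ l>h(k)\}\cup\{k>g(l),\ l<h(k)\}.$$

One step cannot pass between these two sets, since the mover's inequality can at most become an equality. Within each of them $k-l$ is strictly monotone. Hence there is no cycle. ∎

**Proof of Remark 2**

With indices modulo 3, let $A_{kl}=1+\mathbf 1\{l=k\}$ and $B_{kl}=1+\mathbf 1\{l=k+1\}$. Best replies correspond to the largest coordinates of the opponent's strategy, so the game is nondegenerate. In equilibrium,

$$\operatorname{supp}x\subseteq\operatorname{supp}y\subseteq\operatorname{supp}x+1.$$

Both supports are therefore full, and the only equilibrium is uniform. The linearization of (3) there has eigenvalues $\pm\frac14e^{\pm i\pi/3}$, besides $-1$. Lemma 8(a) excludes this equilibrium as a limit, and Lemmas 1 and 2 exclude every other profile. ∎

## Notes

¹ The condition concerns $A$ and $B$ separately. It differs from the condition on $A+B$ that is sometimes used to define the rank of a game.

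² We use the index of Shapley (1974), with the sign chosen so that strict equilibria have index $+1$. With positive payoffs and supports $I,J$ of size $j$, it equals $(-1)^{j+1}\operatorname{sign}(\det A_{IJ}\det B_{IJ})$. It is $+1$ for a cyclic support and $-1$ for a coordination support.

## References

BEGGS, A.W. (2005), "On the Convergence of Reinforcement Learning," *Journal of Economic Theory*, **122**, 1–36.

BENAÏM, M. (1999), "Dynamics of Stochastic Approximation Algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics **1709**, 1–68.

BENAÏM, M. AND M.W. HIRSCH (1999), "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games and Economic Behavior*, **29**, 36–72.

BERGER, U. (2005), "Fictitious Play in 2×n Games," *Journal of Economic Theory*, **120**, 139–154.

BERGER, U. (2007), "Two More Classes of Games with the Continuous-Time Fictitious Play Property," *Games and Economic Behavior*, **60**, 247–261.

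EREV, I. AND A.E. ROTH (1998), "Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria," *American Economic Review*, **88**, 848–881.

GIANNOU, A., E.-V. VLATAKIS-GKARAGKOUNIS AND P. MERTIKOPOULOS (2021), "Survival of the Strictest: Stable and Unstable Equilibria under Regularized Learning with Partial Information," arXiv:2101.04667.

HOFBAUER, J. AND K. SIGMUND (1998), *Evolutionary Games and Population Dynamics*, Cambridge University Press.

HOFBAUER, J., S. SORIN AND Y. VIOSSAT (2009), "Time Average Replicator and Best-Reply Dynamics," *Mathematics of Operations Research*, **34**, 263–269.

HOPKINS, E. (2002), "Two Competing Models of How People Learn in Games," *Econometrica*, **70**, 2141–2166.

HOPKINS, E. AND M. POSCH (2005), "Attainability of Boundary Points under Reinforcement Learning," *Games and Economic Behavior*, **53**, 110–125.

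IANNI, A. (2007), "Learning Strict Nash Equilibria through Reinforcement," EUI Working Paper ECO 2007/21.

KRISHNA, V. (1992), "Learning in Games with Strategic Complementarities," Working Paper, Harvard Business School.

LASLIER, J.-F., R. TOPOL AND B. WALLISER (2001), "A Behavioral Learning Process in Games," *Games and Economic Behavior*, **37**, 340–366.

MIYASAWA, K. (1961), "On the Convergence of the Learning Process in a 2×2 Non-Zero-Sum Two-Person Game," Research Memorandum 33, Princeton University.

MONDERER, D. AND A. SELA (1997), "Fictitious Play and No-Cycling Conditions," mimeo.

OCHS, J. (1995), "Games with Unique, Mixed Strategy Equilibria: An Experimental Study," *Games and Economic Behavior*, **10**, 202–217.

POSCH, M. (1997), "Cycling in a Stochastic Learning Algorithm for Normal Form Games," *Journal of Evolutionary Economics*, **7**, 193–207.

RAIMOND, O. AND P. TARRÈS (2023), "Non-convergence to Unstable Equilibriums for Continuous-Time and Discrete-Time Stochastic Processes," arXiv:2311.02978.

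ROTH, A.E. AND I. EREV (1995), "Learning in Extensive-Form Games: Experimental Data and Simple Dynamic Models in the Intermediate Term," *Games and Economic Behavior*, **8**, 164–212.

SHAPLEY, L.S. (1964), "Some Topics in Two-Person Games," in *Advances in Game Theory*, Princeton University Press, 1–28.

SHAPLEY, L.S. (1974), "A Note on the Lemke–Howson Algorithm," *Mathematical Programming Study*, **1**, 175–189.
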